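# THE STEIN EFFECT AWAY FROM THE DESIGN POINTS: WHEN INTERPOLATION IS ADMISSIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a function that interpolates noisy data can be uniformly improved at a new random point. The errors are normal with known variance, the loss is quadratic, and all measurable predictors compete. In linear regression with $n$ observations and $p$ centered normal covariates of unknown covariance, minimum-norm interpolation is inadmissible if $n+2\le p\le 2n-2$ and admissible if $p\ge 2n+2$. The three intermediate values of $p$ are left open.

In nonparametric regression, joining the data by line segments is admissible for every $n$ and every given nonatomic design distribution on $[0,1]$. Laplace kernel interpolation in $R^d$ is admissible when the design density is unknown. For any continuous strictly positive definite kernel, a rule that is no worse than the interpolant under all designs, discrete ones included, has the same risk as the interpolant under every nonatomic design.

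Keywords and Phrases: admissibility, integrated squared error, kernel interpolation, random design, ridgeless regression, Stein effect.

AMS 2020 Subject Classification: Primary 62C15; Secondary 62J07, 62G08.

## 1. Introduction

Suppose that $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, with independent standard normal errors. For $n\ge3$ the raw data are an inadmissible estimate of $(f(x_1),\dots,f(x_n))$ (James and Stein 1961). Li and Hwang (1982) showed that for large $n$ they are even dominated by a consistent smoother. At the design points, smoothing carries no danger.

One usually wants to know $f$ elsewhere too. In their Remark 4, Li and Hwang consider the integrated squared error weighted by the design density. They suggest joining the Stein estimates by line segments, and they observe that a Stein effect is hard to discuss because every estimate has infinite maximum risk.

Domination still makes sense for this loss. Let $x_0,x_1,\dots,x_n$ be independent with law $\mu$, and independent of the errors. A *rule* is a measurable function $\delta$ of $x_0$ and the $n$ observed pairs. Its risk is
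$$R(\delta;f,\mu)=E\{\delta-f(x_0)\}^2. \tag{1.1}$$
The part of the raw data is now played by an interpolant $\hat f$, and the question is whether any rule dominates it. One would expect so. The usual interpolants are limits of Bayes rules under priors that become flat in $n$ directions, and three such directions ordinarily suffice.

We shall show that this expectation fails once the model is rich enough. For linear regression on $p$ normal covariates of unknown covariance, the change occurs at about $p=2n$ (Theorem 1).

The threshold has an informal explanation. Let the signal have size $\tau\to\infty$. Ignorance of the covariance removes the usual Stein gain, of order $\tau^{-2}$. What remains is a gain of order $\tau^{-(p-n-1)}$ on nearly singular samples. This must pay for the mistakes made when all $n$ responses happen to be small, an event whose probability has order $\tau^{-n}$.

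For normal random regressors and $3\le p\ll n$, least squares is inadmissible (Baranchik 1973). Brown (1990) showed that randomness of the design can change admissibility. Dicker (2011) and Huber and Leeb (2013) studied particular shrinkage estimates out of sample.

The risk of minimum-norm interpolation has been analyzed by Bartlett et al. (2020) and Hastie et al. (2022), among many others. Closest to our question are Kobak, Lomond and Sanchez (2020) and Wu and Xu (2020). They found that the best ridge penalty at a given parameter can be zero or negative. Nonparametric interpolants may attain optimal rates (Belkin, Rakhlin and Tsybakov 2019) or be inconsistent (Rakhlin and Zhai 2019). Cover and Hart (1967) proved the single nearest neighbor classifier admissible among nearest neighbor rules. These results on interpolation concern rates or restricted families of competitors. We know of no earlier result that decides the admissibility of the interpolants below among all rules.

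Section 2 treats linear regression. Section 3 treats kernel interpolation and line segments, and shows that the theorem of Li and Hwang has no analogue for line segments under (1.1). Section 4 discusses the assumptions.

## 2. Main results

Let $f(x)=x'\beta$ and $\mu=N_p(0,\Sigma)$. Both $\beta\in R^p$ and the positive definite matrix $\Sigma$ are unknown. Let $X$ have rows $x_1',\dots,x_n'$. For $p>n$ the minimum-norm interpolant predicts
$$\hat f=w'y,\qquad w=(XX')^{-1}Xx_0 .$$
Its risk is finite when $p\ge n+2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $c,C$ for positive constants that may change from line to line.

**Theorem 1.** *In this model the following hold.*

*(i) If $n+2\le p\le 2n-2$, some rule has strictly smaller risk than $\hat f$ at every $(\beta,\Sigma)$.*

*(ii) If $p\ge 2n+2$, a rule whose risk is at most that of $\hat f$ at every $(\beta,\Sigma)$ equals $\hat f$ almost everywhere. Thus $\hat f$ is admissible.*

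Under (ii), a data-driven ridge estimate or any other modification that differs from $\hat f$ with positive probability is strictly worse at some parameter.

Let $Z$ be the $(n+1)\times p$ matrix with rows $x_0',\dots,x_n'$. Put $S=Z'Z$ and $D=\det ZZ'$, and let $\lambda$ be the smallest eigenvalue of $XX'$. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $j\ge0$ be an integer and $e\ge0$, with $2j+e<p-n-1$. Then for every $c>0$,*
$$\int \exp(-c|Z|^2)\,D^{-j}(1+|w|^2)\,\lambda^{-e/2}\,dZ<\infty .$$

**Proof of Theorem 1.** (i) Here the constants depend only on $n$ and $p$. Let $Q=\det XX'$. For a unit vector $u\in R^n$ define
$$z=X'u,\qquad t=|y-(u'y)u|,\qquad P=Q\,u'w,$$
$$h=\exp\{-\tfrac12(|X|^2-|z|^2+|x_0|^2)\}\;1\{|P|\ge Mt|z|^2\},$$
where $M$ is a large constant. If $du$ is the uniform distribution on the sphere, then $Q^{1/2}|z|^{-n}du$ is a probability measure, the angular Gaussian law. Our rule is
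$$\delta=\hat f-\alpha\,\mathrm{sign}(\hat f),\qquad \alpha=\int t\,h\,Q^{1/2}|z|^{-n}\,du. \tag{2.1}$$

The loss is reduced by at least $2\alpha(|\hat f|-|x_0'\beta|)-\alpha^2$. Since $h\le1$, Jensen's inequality gives $\alpha^2\le\int t^2hQ^{1/2}|z|^{-n}du$.

The law of $(X,y)$ is invariant under rotations of $R^n$. In taking expectations we may therefore fix $u=(1,0,\dots,0)'$. Then $z=x_1$ and $t=|(y_2,\dots,y_n)|$. Neither $t$ nor $h$ involves $\varepsilon_1$, and the mean of $|\hat f|$ over $\varepsilon_1$ is at least $|w_1|/2$. So the risk is reduced by at least $T_1-T_2$, where
$$T_1=E\big[Q^{1/2}|z|^{-n}h\,t\,|w_1|\big],\qquad T_2=E\big[Q^{1/2}|z|^{-n}h\,t\,(2|x_0'\beta|+t)\big].$$

Absorb the exponential factor of $h$ into the law of $x_0,x_2,\dots,x_n$, and drop the normalizing constant common to $T_1$ and $T_2$. These vectors become independent $N(0,\Sigma_1)$ with $\Sigma_1=(\Sigma^{-1}+I)^{-1}\le I$. Put $\tau^2=1+\beta'\Sigma_1\beta$.

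Represent these vectors and $\varepsilon_2,\dots,\varepsilon_n$ as linear functions of a standard normal vector $\omega$, independent of $z$. We may arrange that $(y_2,\dots,y_n)=\tau\omega_*$, where $\omega_*$ consists of the first $n-1$ coordinates of $\omega$. Then $t=\tau|\omega_*|$ and $|x_0'\beta|\le\tau|\omega|$.

For fixed $z\ne0$, both $P$ and $Q$ are nonzero polynomials in $\omega$ of degree at most $2n$. Any such polynomial $F$, with Gaussian $L^2$ norm $\|F\|$, satisfies
$$|F(\omega)|\le C\|F\|(1+|\omega|)^{2n},\qquad \Pr\{|F(\omega)|\ge c\|F\|\}\ge0.9 . \tag{2.2}$$
Both bounds follow from compactness of the unit sphere in this finite-dimensional space of polynomials.

The functions $\pi(z)=\|P\|$ and $q(z)=\|Q\|^{1/2}$ are homogeneous of degree one. Define
$$W(s)=E\big[q(z)|z|^{-n}1\{\pi(z)\ge s|z|^2\}\big],\qquad s>0 .$$
This is positive and finite. The normal density of $z$ decreases along rays, so the substitution $z\mapsto\Lambda z$ gives
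$$W(s/\Lambda)\le\Lambda^{p-n+1}W(s),\qquad \Lambda\ge1. \tag{2.3}$$

To bound $T_2$, condition on $\omega$. Use the first part of (2.2), and then (2.3) with $\Lambda=C(1+|\omega|)^{2n}/|\omega_*|$. We obtain
$$T_2\le C\tau^2W(M\tau)\,E\big[(1+|\omega|)^{C}|\omega_*|^{-(p-n)}\big]\le C\tau^2W(M\tau).$$
The expectation is finite because $p-n<n-1$.

To bound $T_1$, let $\tilde Q$ be the Gram determinant of $x_2,\dots,x_n$. Since $Q\le\tilde Q|z|^2$, we have $|w_1|=|P|/Q\ge Mt/\tilde Q$ whenever $h>0$. For each $z\neq0$, the inequalities
$$|P|\ge c\pi(z),\qquad Q\ge cq(z)^2,\qquad \tilde Q\le C,\qquad c\le|\omega_*|\le C$$
hold together with probability at least $1/2$. Hence, by (2.3),
$$T_1\ge cM\tau^2W(CM\tau)\ge cM\tau^2W(M\tau).$$
For $M$ large, depending only on $n$ and $p$, we get $T_1>T_2$ at every parameter.

(ii) As in the method of Blyth (1951), we average the gain over increasingly diffuse priors for $\beta$. We then use the freedom in $\Sigma$ to bound the leading terms of this average.

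Let $\delta=\hat f+g$ be at least as good as $\hat f$. Introduce $y_0=x_0'\beta+\varepsilon_0$ with a fresh error, and put $r=y_0-w'y$. The hypothesis reads
$$E(g-r)^2\le Er^2\quad\text{for all }(\beta,\Sigma). \tag{2.4}$$
Write $d=p-n-1$. For a weight function $m(Z)$ define
$$L(m,\beta)=\int m(Z)\,E_\beta(gr\mid Z)\,dZ .$$

*Step 1. Positive weights.* Let $\Omega$ be positive definite and let $j\ge0$ be an integer with $2j<d$. We claim that for $m=\exp(-\mathrm{tr}\,\Omega S)D^{-j}$,
$$0\le\int m\,E_\beta(g^2\mid Z)\,dZ\le2L(m,\beta)\le C(1+|\beta|^2). \tag{2.5}$$

For $\psi>0$, the function $\det(ZZ'+\psi I)^{-j}$ is a constant multiple of $E\exp(-\frac12\sum_{l=1}^{2j}a_l'Sa_l)$, where the $a_l$ are independent $N_p(0,I/\psi)$. Its product with $\exp(-\mathrm{tr}\,\Omega S)$ is therefore a positive mixture of the design densities in our model.

Integrate (2.4) over this mixture and let $\psi\downarrow0$. Monotone convergence gives
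$$\int mE_\beta\{(g-r)^2\mid Z\}\,dZ\le\int mE_\beta(r^2\mid Z)\,dZ .$$
Since $E_\beta(r^2\mid Z)\le|x_0|^2|\beta|^2+1+|w|^2$, Lemma 1 bounds the right side by $C(1+|\beta|^2)$. This proves (2.5). The same bounds justify the uses of Fubini's theorem below.

*Step 2. Signed weights.* Let $\mathcal B$ consist of the functions
$$m(Z)=\int\exp(-\mathrm{tr}\,\Omega S)\,\chi(\Omega)\,d\Omega,$$
where $\chi\ge0$ is smooth, not identically zero, and compactly supported in the open positive definite cone. Let $\gamma_\tau$ be the $N_p(0,\tau^2I)$ density, and put
$$A_j(m,\tau)=\int L(mD^{-j},\beta)\,\gamma_\tau(\beta)\,d\beta,\qquad m\in\mathcal B,\quad 2j<d .$$

Multiplying $m$ by a polynomial $F(S)$ replaces $\chi$ by a linear combination of its derivatives. In absolute value, that combination is bounded by another nonnegative test function. Also $|\partial^\nu\gamma_\tau|\le C\tau^{-|\nu|}\gamma_{2\tau}$ for each multi-index $\nu$. By the positivity in (2.5), there is $m^*\in\mathcal B$, independent of $\tau$, such that
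$$\Big|\int L(FmD^{-j},\beta)\,\partial^\nu\gamma_\tau(\beta)\,d\beta\Big|\le C\tau^{-|\nu|}A_j(m^*,2\tau). \tag{2.6}$$

*Step 3. Expansion in the error variance.* Fix $Z$. For $0\le s\le1$, let $\ell(s)$ be the mean of $gr$ when $Y=(y_0,\dots,y_n)'$ has law $N(0,\tau^2ZZ'+sI)$. Thus
$$A_j(m,\tau)=\int mD^{-j}\ell(1)\,dZ .$$
Let $\phi_s$ be the $N(0,\tau^2XX'+sI)$ density of $y$. Since $\mathrm{Cov}(y,r)=-sw$,
$$\ell(s)=s\int g\;w'\nabla\phi_s(y)\,dy. \tag{2.7}$$
In particular $\ell(0)=0$.

Put $a=\tau^2\lambda$ and $\|g\|_Z^2=\int g^2\phi_1\,dy$, which is finite for almost every $Z$. For every integer $k\ge0$,
$$\Big|\sum_{i=0}^k\frac{(-1)^i}{i!}\ell^{(i)}(1)\Big|\le C\|g\|_Z\,|w|\min(1,a^{-k-1/2}). \tag{2.8}$$

To prove this, use $\partial_s\phi_s=\frac12\Delta\phi_s$. By the Cauchy–Schwarz inequality, the integral of $g$ against a $y$-derivative of $\phi_s$ of order $l$ is at most $C(a+s)^{-l/2}(\int g^2\phi_s)^{1/2}$ in absolute value. If $a<1$, apply this at $s=1$ to each term of (2.8). If $a\ge1$, then $\phi_s\le2^{n/2}\phi_1$, and (2.7) gives
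$$|\ell^{(k+1)}(s)|\le C\|g\|_Z|w|a^{-k-1/2},\qquad 0\le s\le1 .$$
Taylor's formula for $\ell(0)=0$ about $s=1$ now gives (2.8).

Next we express the derivatives of $\ell$ through the prior. By the Cayley–Hamilton theorem, the adjugate of $ZZ'$ is $\sum_lc_l(ZZ')^l$, where the $c_l$ are polynomials in the traces of powers of $S$. The matrix $B=\sum_lc_lS^l$ is thus polynomial in $S$ and satisfies $ZBZ'=D\,I$.

On functions of $Y-Z\beta$ we therefore have $\Delta_Y=D^{-1}\nabla_\beta'B\nabla_\beta$. The heat equation in $Y$ and integration by parts in $\beta$ yield
$$\ell^{(i)}(1)=(2D)^{-i}\int E_\beta(gr\mid Z)\,(\nabla_\beta'B\nabla_\beta)^i\gamma_\tau(\beta)\,d\beta. \tag{2.9}$$

*Step 4. Induction.* We claim that for every $m\in\mathcal B$, as $\tau\to\infty$,
$$A_j(m,\tau)=O(\tau^{-e})\quad\text{whenever }0\le e<d-2j. \tag{2.10}$$

We use downward induction on $j$. Let $k$ be the largest integer with $2(j+k)<d$. Then $e<2k+2$, so $\min(1,a^{-2k-1})\le a^{-e/2}$.

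Integrate (2.8) against $mD^{-j}$. Bound the terms with $i\ge1$ by (2.9) and (2.6). Bound the right side by the Cauchy–Schwarz inequality, (2.5) and Lemma 1. The result is
$$A_j(m,\tau)\le C\sum_{i=1}^k\tau^{-2i}A_{j+i}(m^*,2\tau)+C\tau^{-e/2}A_j(m,\tau)^{1/2}.$$
For the largest $j$ the sum is empty. For smaller $j$ it is $O(\tau^{-e})$ by the induction hypothesis. Since $A_j$ is finite, (2.10) follows.

Finally, $p\ge2n+2$ means $d>n$. By (2.5) and (2.10),
$$\iint m\,g^2\,\tau^n\phi_1\,dy\,dZ\le2\tau^nA_0(m,\tau)\to0 .$$
But $\tau^n\phi_1(y)\to(2\pi)^{-n/2}(\det XX')^{-1/2}>0$. Fatou's lemma gives $g=0$ almost everywhere. □

## 3. Nonparametric examples

Averaging a rule over permutations of the observations does not increase its risk. In this section we therefore take all rules to be symmetric in the observations. The admissibility conclusions then hold among all rules.

**Example 1. Kernel interpolation.**

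Let $K$ be a continuous strictly positive definite kernel on a Borel subset of $R^d$. Let $\hat f$ be the interpolant of least norm in the reproducing kernel Hilbert space $\mathcal H$, with responses at tied design points averaged.

**Theorem 2.** *Let $n\ge1$.*

*(i) Suppose that $\sup_{f\in\mathcal H}\{R(\delta;f,\mu)-R(\hat f;f,\mu)\}<\infty$ for each $\mu$ that is uniform on at most $n+1$ points. Then, for all distinct $x_0,\dots,x_n$, we have $\delta=\hat f$ for almost every $y$.*

*(ii) Let $K(x,x')=\exp(-|x-x'|)$ on $R^d$. Suppose that the same difference is bounded above, uniformly over $f\in C_c^\infty$ and all $\mu$ with a bounded, compactly supported density. Then $\delta=\hat f$ almost everywhere. In particular, $\hat f$ is admissible in this model.*

Thus even a bounded increase in risk allows no smoothing. The proof uses a prior under which each leave-one-out residual has conditional mean zero, except when all the other coordinates vanish. The proofs of the next two lemmas are in the Appendix.

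**Lemma 2.** *Let $A$ be an $m\times m$ positive definite matrix and let $v\in R^m$. There is a finite positive measure $\Pi$ on $R^m$, with all moments finite, such that*
$$\int G(\theta)\,(A\theta)_i\,\Pi(d\theta)=v_i\,G(0)$$
*for each $i$ and each measurable $G$ of polynomial growth that does not depend on $\theta_i$.*

**Lemma 3.** *For the Laplace kernel, the weights in $\hat f(x_0)=\sum_jw_jy_j$ are bounded by a constant depending only on $n$ and $d$.*

**Proof of Theorem 2.** We use induction on the size of the support, as in the stepwise Bayes arguments of Meeden, Ghosh and Vardeman (1985). Fix distinct points $t_1,\dots,t_m$ with $2\le m\le n+1$. Let $\mu$ be uniform on the disjoint balls of radius $\eta$ about them, and let $f=\theta_j$ on the $j$th ball. For (i), take $\eta=0$ throughout.

Suppose that the sample visits the set $U$ of balls and that $x_0$ lies in ball $i$. Let $r_{U,i}(\theta)$ be $\theta_i$ minus the value at $t_i$ of the interpolant of $(t_j,\theta_j)_{j\in U}$. It is zero if $i\in U$. We have
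$$f(x_0)-\hat f(x_0)=r_{U,i}(\theta)+\Delta,\qquad E\Delta^2\le C+C\eta^2|\theta|^2 .$$
For (i), $\Delta$ is a linear combination of the errors. For (ii), Lemma 3 shows that the weights summed over each ball solve the interpolation equations of the centers up to $O(\eta)$.

Put $g=\delta-\hat f$. The hypothesis now gives
$$\tfrac12Eg^2-2E(g\,r_{U,i})\le C+C\eta^2|\theta|^2, \tag{3.1}$$
where the expectation includes the random $(U,i)$.

For $i\notin U$ let $G_{U,i}(\theta)=E(g\mid U,i)$. This function depends only on $\theta_U$ and on the balls in $U\cup\{i\}$. By (3.1) it is bounded by $C(1+|\theta|)$. We show by induction on $m$ that it tends to zero pointwise as $\eta\to0$. In case (i) this means that it is zero.

Write $G_i$ and $r_i$ for the terms with $U=\{j:j\ne i\}$. These $m$ events have the same positive probability. All other terms with $i\notin U$ are covered by the induction hypothesis. Jensen's inequality in (3.1) yields
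$$\sum_i\{\tfrac12G_i(\theta)^2-2G_i(\theta)r_i(\theta)\}\le C+\rho_\eta(\theta), \tag{3.2}$$
where $0\le\rho_\eta\le C(1+|\theta|^2)$ and $\rho_\eta\to0$ pointwise.

Here $r_i(\theta)=(A\theta)_i/A_{ii}$, where $A$ is the inverse of the matrix $(K(t_i,t_j))$. Take $\Pi$ from Lemma 2 for the vector $(A_{ii}v_i)_i$. Substitute $\theta=\theta^0+H\vartheta$ in (3.2) and integrate over $\Pi(d\vartheta)$. Since $\frac12G^2-2Gr_i(\theta^0)\ge-2r_i(\theta^0)^2$, we get
$$-2H\sum_iv_iG_i(\theta^0)\le C+\int\rho_\eta(\theta^0+H\vartheta)\,\Pi(d\vartheta),$$
with $C$ independent of $H$ and $\eta$. Let $\eta\to0$ and then $H\to\infty$. As $v$ is arbitrary, $G_i(\theta^0)\to0$.

Now take $m=n+1$. In case (i), $g$ has mean zero under $y\sim N(\theta,I)$ for every $\theta$, and completeness gives $g=0$. In case (ii), Lebesgue's differentiation theorem gives the same zero mean for almost every design and all rational $\theta$. Continuity in $\theta$ and completeness finish the proof. □

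**Example 2. Line segments with a known design distribution.**

On $[0,1]$, let $\hat f$ join neighboring observations by line segments, and let it be constant beyond the two extreme design points. Here no uncertainty about $\mu$ is needed.

**Theorem 3.** *Fix $n\ge1$ and a nonatomic distribution $\mu$ on $[0,1]$. If $R(\delta;f,\mu)\le R(\hat f;f,\mu)$ for all $f\in C^\infty[0,1]$, then $\delta=\hat f$ almost surely.*

The variance of $\hat f$ is at least $1/2$ at every point, so $\hat f$ is inconsistent. Nevertheless no smoother dominates it, however large $n$ is.

**Proof.** Let $\mathcal G$ be the set of symmetric $g$ for which $\hat f+g$ satisfies the hypothesis. Write $Ih=\sum_jw_jh(x_j)$ for the interpolant of a function $h$, evaluated at $x_0$. Put
$$b(f,h)=E_f\big[g\,\{h(x_0)-Ih\}\big].$$
By approximation and Fatou's lemma, the hypothesis extends to all bounded measurable $f$. It reads
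$$E_fg^2\le2b(f,f)-2E_f\Big[g\sum_jw_j\varepsilon_j\Big]. \tag{3.3}$$
It also implies $E_fg^2\le4R(\hat f;f,\mu)$. This last bound is unchanged when a constant is added to $f$.

*Step 1. A random step function.* Let $a_1<a_2$ be the order statistics of two independent uniform variables on $[0,1]$. Let $\varphi=1$ on $[a_1,a_2]$. On each of the two remaining intervals, let $\varphi$ be $0$ or $2$ according to an independent fair coin. For bounded $f$ and real $H$, (3.3) gives
$$H\,b(f+H\varphi,\varphi)\ge-C_f. \tag{3.4}$$

Fix the design and condition on $\varphi(x_1),\dots,\varphi(x_n)$. Unless these values are all $0$ or all $2$, the conditional mean of $\varphi(x_0)$ is $I\varphi$. Indeed, suppose first that the value $1$ is observed. Each jump is then either uniform in a known gap, or lies beyond the sample and has a symmetric sign. If instead both $0$ and $2$ are observed but $1$ is not, two equal jumps fall uniformly in a known gap.

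Let $\kappa=E_\varphi[\varphi(x_0)1\{\varphi(x_1)=\dots=\varphi(x_n)=0\}]$, and let $F(c)=E_{f+c}(g\kappa)$ for real $c$. The function $F$ is bounded. By the symmetry $\varphi\mapsto2-\varphi$,
$$E_\varphi\,b(f+H\varphi,\varphi)=F(0)-F(2H). \tag{3.5}$$

Call $g$ *balanced* if $T^{-1}\int_0^TF(c)\,dc\to F(0)$ as $T\to\infty$, for every bounded $f$. For $H>0$, (3.4) gives $|b|\le b+2C_f/H$. Moreover, with probability $1/4$ we have $\varphi=1_J$, where $J=[a_1,a_2]$. So for balanced $g$,
$$T^{-1}\int_1^TE_J\,|b(f+H1_J,1_J)|\,dH\to0. \tag{3.6}$$

*Step 2. A balanced $g\in\mathcal G$ is zero.* For a fixed design let $\bar g(\theta)$ be the mean of $g$ under $y\sim N(\theta,I)$. It is integrable over the design, because $E_0g^2<\infty$.

For $1\le k\le n$, $\theta\in R^k$ and $U\subset\{1,\dots,k\}$, let $\theta^U\in R^n$ agree with $\theta$ on $U$ and vanish elsewhere. Define finite signed measures on $[0,1]$ by
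$$\nu_{s,\theta}(h)=E\Big[\sum_U(-1)^{k-|U|}\bar g(\theta^U)\,\{h(x_0)-Ih\}\ \Big|\ (x_1,\dots,x_k)=s\Big].$$
They vanish if some $\theta_j=0$. Inclusion–exclusion and symmetry give
$$b(f,h)=b(0,h)+\sum_{k=1}^n\binom nk\int\nu_{s,f(s)}(h)\,\mu^k(ds). \tag{3.7}$$

We show by downward induction on $k$ that, for each $\theta\in R^k$, $\nu_{s,\theta}=0$ for almost every $s$. Take disjoint intervals $J,J_1,\dots,J_k$, and put $f_U=\sum_{j\in U}\theta_j1_{J_j}$. Then
$$\sum_U(-1)^{k-|U|}b(f_U+H1_J,1_J)=\frac{n!}{(n-k)!}\int_{J_1\times\dots\times J_k}\nu_{s,\theta}(J)\,\mu^k(ds).$$
To see this, expand by (3.7). Terms of order above $k$ vanish by the induction hypothesis. Terms whose points miss some $J_j$ cancel in the alternating sum.

The right side does not depend on $H$. By (3.6) it vanishes for almost every such $J$. Since $\mu$ is nonatomic, it is continuous in the endpoints, and so vanishes for every such $J$. Using rational intervals, we conclude that $\nu_{s,\theta}$ is carried by $\{s_1,\dots,s_k\}$ for almost every $s$.

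Let $h$ be the line-segment interpolant of arbitrary values at $s_1,\dots,s_k$. Then $Ih=h(x_0)$ whenever the sample contains these points. Hence $\nu_{s,\theta}(h)=0$, and so $\nu_{s,\theta}=0$. This completes the induction.

For $k=1$, the vanishing of the atom at $s$ shows that $E[\bar g(\theta,0,\dots,0)w_1]$ is constant in $\theta$. Differentiating at zero gives $E_0(gw_1\varepsilon_1)=0$. By symmetry and (3.3) with $f=0$, we get $E_0g^2=0$. The laws of the data under different $f$ are equivalent, so $g=0$ almost surely.

*Step 3. Every $g\in\mathcal G$ is balanced.* The set $\mathcal G$ is convex and bounded in $L^2(P_0)$, where $P_0$ is the law under $f=0$. It is closed by Fatou's lemma, and hence weakly compact. It is also invariant under adding a constant to all responses. It therefore contains the averages
$$g_T^\pm(y)=T^{-1}\int_0^Tg(y\pm c\mathbf 1)\,dc .$$

For fixed $f$ and $c$, the number $F(c)$ is a continuous linear functional of $g\in L^2(P_0)$. Because $F$ is bounded, any weak limit point of $g_T^\pm$ as $T\to\infty$ has a constant function $F$. Such a limit is balanced, and so is zero by Step 2. Consequently, for $g$ itself, $T^{-1}\int_0^TF(\pm c)\,dc\to0$.

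By (3.4) and (3.5), $H\{F(0)-F(2H)\}\ge-C_f$ for both signs of $H$. Dividing by $H$ and averaging gives $F(0)=0$. Thus $g$ is balanced, and Step 2 applies. □

## 4. Remarks

*Remark 1.* The covariance must be unknown in Theorem 1(ii). Suppose that $\Sigma$ is known and $n\ge3$. Let $\rho$ be the largest eigenvalue of $X\Sigma^{-1}X'$, put $h=(n-2)y/(\rho|y|^2)$, and predict by $\hat f-x_0'\Sigma^{-1}X'h$. The risk changes by at most $E(\rho|h|^2-2h'\varepsilon)$, which is negative by Stein's identity. Our proof of (ii) uses covariances with arbitrarily large condition number.

*Remark 2.* The admissibility results hold for each fixed positive error variance, and hence also when the variance is unknown. The proof of Theorem 1(i) works unchanged for any unknown error variance of at least one, with $\tau^2$ redefined accordingly.

*Remark 3.* Admissibility does not recommend an interpolant. It shows that a preference for regularization must rest on something beyond uniform comparison of risks, such as a bound on the signal or knowledge of the design. Likewise, (2.1) serves to locate the threshold. It is nonlinear in $x_0$, and its gain may be very small.

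*Remark 4.* Theorem 1 does not decide the cases $p=2n-1,\ 2n,\ 2n+1$. We also do not know whether kernel interpolation in several dimensions is admissible when the design distribution is known.

## Appendix

**Proof of Lemma 1.** We have $|w|^2\le|x_0|^2/\lambda$ and $D=\zeta^2\det XX'$, where $\zeta$ is the distance from $x_0$ to the row space of $X$. Since $2j<p-n$, the integral of $(1+|x_0|^2)\zeta^{-2j}\exp(-c|x_0|^2)$ over $x_0$ is bounded uniformly in $X$.

What remains is a constant times the mean of $(1+\lambda^{-1})\lambda^{-e/2}$ for an $n\times n$ Wishart matrix with $p-2j$ degrees of freedom. The joint eigenvalue density contains the factor $\lambda^{(p-2j-n-1)/2}$. The mean is therefore finite when $e<p-2j-n-1$. □

**Proof of Lemma 2.** We construct $\Pi$ as a sum, over nonempty $V\subset\{1,\dots,m\}$, of nonnegative densities on the coordinate subspaces $R^V$. Their Fourier transforms $\psi_V$ will belong to $C_c^\infty(R^V)$. Regard each $\psi_V$ as a function of $\xi\in R^m$, and put
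$$\Psi_V=\sum_{\emptyset\ne U\subset V}\psi_U,\qquad \mathcal D_i=\sum_jA_{ij}\,\partial/\partial\xi_j .$$
We arrange inductively that
$$\mathcal D_i\Psi_V=\sqrt{-1}\,v_i\quad\text{on }\{\xi_i=0\},\text{ for each }i\in V. \tag{A.1}$$
For $V=\{1,\dots,m\}$, this says that the projection of $(A\theta)_i\Pi(d\theta)$ along the $i$th axis is $v_i$ times the unit mass at zero. That is the assertion of the lemma.

Suppose that $\psi_U$ has been constructed for the proper subsets of $V$, and let $\Psi$ be their sum. Outside a large ball of $R^V$ some coordinate $\xi_j$ is large, so that locally $\Psi=\Psi_{V\setminus\{j\}}$. If also $\xi_i=0$, then $i\ne j$. Hence $\Psi$ already satisfies (A.1) outside that ball.

Call a function of $\xi\in R^V$ *radial* if it depends only on $\xi'(A_{VV})^{-1}\xi$. The operator $\mathcal D_i$ sends this quadratic form to $2\xi_i$. It therefore annihilates every smooth radial function on $\{\xi_i=0\}$.

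Let $l$ be the linear function on $R^V$ with $\mathcal D_il=\sqrt{-1}\,v_i$ for $i\in V$. Let $\chi\in C_c^\infty$ be real and radial, and equal to one near the ball above. Then $\Psi+\chi(l-\Psi)$ satisfies (A.1) everywhere. The term $\chi(l-\Psi)$ is the Fourier transform of a real Schwartz function $\phi$.

It remains to make the density nonnegative. Use the norm $\|\theta\|^2=\theta'A_{VV}\theta$. Choose a nonzero Schwartz function $k\ge0$ that depends only on $\|\theta\|$, is positive near zero, and has a compactly supported Fourier transform. Put
$$\phi^*(\theta)=\sup\{|\phi(\vartheta)|:\|\vartheta\|\ge\|\theta\|-1\}.$$
This function decreases faster than any power, and $C\,k*\phi^*\ge|\phi|$ for large $C$. The Fourier transform of $k*\phi^*$ is smooth, radial and compactly supported. The density $\phi+C\,k*\phi^*$ thus completes the induction. □

**Proof of Lemma 3.** We may assume that $x_1,\dots,x_n$ are distinct. The weights solve
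$$\sum_lK(x_j,x_l)w_l=K(x_j,x_0),\qquad j=1,\dots,n.$$
For $j\ge2$ let $x_{j'}$ be a nearest point to $x_j$ among $x_1,\dots,x_{j-1}$, and put $d_j=\min(1,|x_j-x_{j'}|)$. Subtract the original equation $j'$ from equation $j$ and divide by $d_j$. All coefficients and right sides are now bounded by one, and the determinant is $\det(K(x_j,x_l))/\prod_{j\ge2}d_j$.

The Gram determinant is the product of the squared distances in $\mathcal H$ from $K(x_j,\cdot)$ to the span of its predecessors. The space $\mathcal H$ is the Sobolev space of order $(d+1)/2$. It contains a bump of radius $d_j$ that equals one at $x_j$, vanishes at the earlier points, and has squared norm at most $C/d_j$. So the $j$th squared distance is at least $d_j/C$. The determinant of the new system is therefore bounded below, and Cramer's rule applies. □

## References

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* 1, 312–321.

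Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* 117, 30063–30070.

Belkin, M., Rakhlin, A. and Tsybakov, A. B. (2019). Does data interpolation contradict statistical optimality? *Proc. AISTATS*. arXiv:1806.09471.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18, 471–493.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 21–27.

Dicker, L. (2011). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50, 949–986.

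Huber, N. and Leeb, H. (2013). Shrinkage estimators for prediction out-of-sample: conditional performance. *Comm. Statist. Theory Methods* 42. arXiv:1209.0899.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 361–379.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.* 21.

Li, K.-C. and Hwang, J. T. (1982). The data-smoothing aspect of Stein estimates. Technical Report 82-38, Department of Statistics, Purdue University. Published in *Ann. Statist.* 12 (1984), 887–897.

Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. *Ann. Statist.* 13, 811–817.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *Proc. Conference on Learning Theory*.

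Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *Adv. Neural Inf. Process. Syst.* 33.
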